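# The Exact Limit of Simultaneous Inference for Autoregressive Watermarks under Random Token Substitutions

Claude

*Autonomous unpublished manuscript*

## Abstract

Simultaneous lower confidence bounds let a reader ask how many tokens in any selected set came from a watermarked language model, but existing bounds can fall far short of the true count. We determine how small this shortfall can be, uniformly over all token sets, when the watermark and the verifier are both chosen optimally. The watermark is unbiased and generates one token at a time, each draft has its own key, and coverage must hold for every model and every key-blind pattern of substitutions. Consider long drafts whose sorted next-token probabilities have a stable, nondegenerate distribution, edited by uniform random substitutions at rate $\delta<1/2$. At every confidence level, the smallest shortfall per token equals the value of a single-token information problem. Let $C$ be the most information that one token can carry about a key, $V$ the vocabulary size, and $h$ the binary entropy. The shortfall vanishes exactly when $h(\delta)+\delta\log(V-1)\le C$. Under top-$k$ sampling, it is $(1+o(1))e^{1-C/\delta}$ as $\delta\to0$ with $\delta\log V\ge C$. In that regime, at confidence above one half, seeding by the position and a fixed number of preceding tokens leaves a shortfall of order at least $\delta$. Our procedures are tuned to the probability profiles and edit rate and use exhaustive search.

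*Keywords:* Edit localization; post-selection inference; simultaneous confidence bounds; strong converse; text watermarking.

## 1 Introduction

A reviewer who receives a report drafted by a large language model (LLM) and revised by a person may want to know which wording is the model's. He et al. (2026) made this a problem of simultaneous inference. Their structure-adaptive closed testing (SACT) uses the watermark key to compute lower confidence bounds for all sets of token positions at once. The reviewer can therefore decide what to ask after seeing the evidence. The answers, however, can be far from the truth. In their database-recovery review, 97.5% of the tokens in three selected passages retain the watermark signal, and the certified proportion is 36.1%. They name the tightness of simultaneous bounds as a question for future theory.

Two features make this question difficult. First, a bound that is tight for every set must in effect tell edited tokens from unedited ones. Yet one token carries little evidence, and a token that the model was certain to produce carries none. Second, a shortfall might be caused by the test, by the reduction to one statistic per token, or by the watermark itself. To learn what is unavoidable, one must optimize over watermarks and verifiers together.

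We carry out this optimization over all unbiased autoregressive watermarks, for a single long draft edited by random substitutions. The optimal watermark lets later tokens vouch for earlier ones. When edits are rare, most of what must be vouched for is already visible in the document, so a little entropy goes a long way.

### 1.1 Contributions

The results assume that the model's sorted next-token probabilities have a stable, nondegenerate distribution along the draft. Coverage does not need this assumption.

1. *The exact limit.* Under random substitutions, we identify the smallest possible shortfall of a simultaneous bound, maximized over all $2^n$ token sets (Theorem 1). The limit is the same at every confidence level. The procedures that approach it have finite-sample coverage for every model and every key-blind substitution editor, with no assumed null model for pivots.

2. *A threshold and an explicit law.* The limit is zero exactly when the entropy of the substitutions is at most a per-token capacity $C$ (Theorem 2). For top-$k$ sampling, a small edit rate $\delta$, and a vocabulary of size at least $e^{C/\delta}$, the limit is asymptotic to $e^{1-C/\delta}$ (Theorem 3).

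3. *The role of the seeding context.* The explicit limits are approached by token-level sampling with a long context, hashed if necessary. With a context of fixed length and a large vocabulary, every verifier with confidence above one half leaves a shortfall of order at least $\delta$ (Proposition 2).

### 1.2 Related work

**Proportion inference and localization.** Li et al. (2025b) and Chai and Wang (2026) obtain optimal rates for estimating a watermark proportion under specified watermarks. Wei et al. (2026) test local proportions with false discovery rate control. For Gumbel–max, Blanchet et al. (2026) show that coordinatewise pivot rules cannot classify tokens consistently in their asymptotic regime. Chen (2026) gives simultaneous interval counts for Gumbel–max that survive key reuse, and finds exact limits for particular request protocols. These results fix the watermark, whereas ours optimize over it.

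**Watermarks that reveal edits.** Xie et al. (2025) and Deng et al. (2026) design patterns and codes that flag local edits. The closest construction is that of Lin et al. (2026), who embed a robust signature of each block in the next block. For models of sufficiently high entropy, this recovers the source after a constant fraction of substitutions, with cryptographic guarantees that we do not provide. The idea of protecting earlier text with later text is thus not ours. We determine exactly how much it can achieve, including when recovery is impossible.

**Simultaneous inference and information theory.** The coverage requirement is that of Goeman and Solari (2011), and our bounds are reference-family bounds (Blanchard et al., 2020). Our information constraint has the form of Wyner and Ziv (1976). The constraint and the block coding behind it appear in causal state communication and coordination (Cuff and Schieler, 2011; Choudhuri et al., 2013). We also use backward decoding (Willems and van der Meulen, 1985), the sum identity of Csiszár and Körner (1978), and the change-of-measure method of Tyagi and Watanabe (2020). Our coupling is in the spirit of Marton (1986) and Ahlswede and Althöfer (1994), and Proposition 1 adapts sequential decoding of tree codes (Fano, 1963). The new steps are the reduction of simultaneous tightness to this coding problem, an audit that gives coverage outside the coding model, and the explicit solution.

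Section 2 sets up the problem, and Section 3 states the limit and its consequences. Section 4 treats seeding contexts, and Section 5 concludes. Appendix A contains the proofs.

## 2 Tightness of Watermark Bounds: Questions and Framework

### 2.1 Coverage and the gap

The vocabulary is $[V]=\{1,\ldots,V\}$, with $V\ge2$. Logarithms are natural, $H$ denotes entropy, and $h$ is the binary entropy function. We write $X_i^j=(X_i,\ldots,X_j)$ and $X^j=X_1^j$. All random elements take values in standard Borel spaces.

A *language model* consists of a random prompt $\omega$ and next-token distributions $P_j=P_j(\omega,X^{j-1})$. An *autoregressive watermark* has a key $K$, independent of $\omega$, and produces $X_j$ as a function of $(K,P_1,\ldots,P_j)$. The key may have any fixed distribution and includes any auxiliary randomness of the generator or verifier. The watermark is *unbiased* if the draft $X^n$ has law $\prod_jP_j$ for every model and every prompt. This class includes Gumbel–max and tournament sampling (Li et al., 2025a; Dathathri et al., 2024) under any seeding rule that preserves the law of the draft.

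An *editor* produces a document $Y^n\in[V]^n$ from $(\omega,X^n)$ and independent randomness, without access to the key. For $R\subseteq[n]$, put

$$
\mathcal N=\{j:Y_j\ne X_j\},\qquad d(R)=|R\setminus\mathcal N|.
$$

Thus $d(R)$ counts the tokens in $R$ that are the model's own. He et al. (2026) count a token only if its seeding context is also unchanged, and use that count as a conservative proxy for $d(R)$.

A *procedure* is an unbiased autoregressive watermark together with bounds $\hat d(R)$ computed from $(K,Y^n)$. It is *valid* at level $\alpha$ if, for every model and every editor,

$$
\Pr\{\hat d(R)\le d(R)\text{ for all }R\subseteq[n]\}\ge1-\alpha. \tag{1}
$$

Its *gap* is

$$
G=\max_{R\subseteq[n]}\{d(R)-\hat d(R)\}.
$$

If $G\le\gamma n$, the proportion bound for any nonempty selected set $R$ falls short by at most $\gamma n/|R|$.

### 2.2 The optimal gap

The *profile* $P^\downarrow$ of a distribution lists its probabilities in decreasing order. Let $\mu$ be a distribution on profiles. A sequence of models indexed by $n$ is *$\mu$-regular* if

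$$
\frac1n\sum_{sn<j\le tn}\psi(P_j^\downarrow)\longrightarrow(t-s)\int\psi\,d\mu\quad\text{in probability} \tag{2}
$$

for all $0\le s<t\le1$ and all bounded measurable $\psi$. This holds whenever the profiles form a stationary ergodic sequence with marginal $\mu$. Which tokens are likely may depend on the prompt and the past in any way. We call $\mu$ *nondegenerate* if it is not concentrated on $(1,0,\ldots,0)$.

*Random substitution at rate $\delta$* passes each token independently through the channel

$$
W(y\mid x)=(1-\delta)\mathbf 1\{y=x\}+\frac{\delta}{V-1}\mathbf 1\{y\ne x\}.
$$

A sequence of valid procedures *attains* $\gamma$ if $\Pr(G\le\gamma n)\to1$ for every $\mu$-regular sequence of models under random substitution. The procedures may depend on $(\mu,\delta)$. The *optimal gap* $\gamma^*(\mu,\delta,\alpha)$ is the infimum of the attained values.

Some of our upper bounds hold for a larger class of editors. A sequence of editors has *local rate at most $\delta$* if, for all $s<t$, it changes at most $\delta(t-s)n+o_P(n)$ positions in $(sn,tn]$. Such editors may choose positions and replacements after reading the prompt and the draft.

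### 2.3 A single-token problem

Draw a profile from $\mu$ and assign its entries to tokens by a uniformly random permutation. Call the resulting distribution $\Theta$ and its law $\nu$. Given $\Theta$, draw $X\sim\Theta$, so that $X$ is marginally uniform.

A *design* is a joint law of $(T,U,\Theta,X)$ that has this marginal for $(\Theta,X)$ and makes $T$ independent of $\Theta$. Given these four variables, draw $Y\sim W(\cdot\mid X)$. The variable $T$ represents watermark randomness fixed before the token is sampled. The variable $U$ represents a short record of the token made afterwards.

Let $A$ be the conditional law of $X$ given $T$, and let $B$ be its conditional law given $(T,U)$. The Bayes error for deciding whether $Y=X$ from $(T,U,Y)$ is $\mathbb E\rho(B)$, where

$$
\rho(p)=\sum_{y=1}^V\min\Big\{(1-\delta)p_y,\ \frac{\delta(1-p_y)}{V-1}\Big\}.
$$

Optimizing over designs, define

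$$
C=\max I(T;X),\qquad
\Gamma(\mu,\delta)=\min\big\{\mathbb E\rho(B):\ I(T,U;X\mid Y)\le I(T;X)\big\}. \tag{3}
$$

Lemma 1 shows that both extrema are attained. The constraint is a budget. Its right side is the information that sampling a token conveys about the key. Its left side is the cost of describing that token to someone who already sees the edited version.

We have $C\le H(X\mid\Theta)$ because $T$ is independent of $\Theta$. For a lower bound, let $T$ be the Gumbel–max randomness. Its pivot has distribution function $\int\sum_{w:p_w>0}p_wu^{1/p_w}\,d\mu(p)$ (Li et al., 2025a). By data processing, $C$ is at least the Kullback–Leibler divergence of this law from the uniform law. For nondegenerate $\mu$, this divergence is positive and does not change when the profiles are padded with zeros.

## 3 The Limit and Its Consequences

### 3.1 The exact limit

**Theorem 1 (Optimal gap).** *Let $\mu$ be nondegenerate, $0<\delta<1/2$, and $0<\alpha<1$. Then*

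$$
\gamma^*(\mu,\delta,\alpha)=\Gamma(\mu,\delta).
$$

*Every $\gamma>\Gamma(\mu,\delta)$ is attained by bounds of the form $\hat d(R)=(|R\cap S|-u)_+$, where the set $S$ and the number $u$ are computed once from $(K,Y^n)$.*

For the lower bound, consider two drafts that could both have led to the same key and document. If the reported bounds are correct and tight for both, their null sets must be close. We couple two posterior draws so that their null sets disagree as often as possible. This converts a small gap into a small Bayes error.

For the upper bound, the record of each block seeds the watermark of the next block. The record also includes a few secretly chosen tokens in full. These form a random audit sample, which calibrates $u$ whatever the model and editor may be.

Taking $T$ and $U$ constant gives $\Gamma\le\delta$. The optimal gap therefore never exceeds the edit rate, however small the model's positive entropy may be.

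### 3.2 When the gap vanishes

**Theorem 2 (Threshold).** *Under the assumptions of Theorem 1, $\gamma^*(\mu,\delta,\alpha)=0$ if and only if*

$$
h(\delta)+\delta\log(V-1)\le C. \tag{4}
$$

*If the inequality is strict, then for each $\varepsilon\in(0,1)$ there are valid procedures such that*

$$
\Pr\{\hat d(R)=d(R)\text{ for all }R\subseteq[\lfloor(1-\varepsilon)n\rfloor]\}\to1
$$

*for all $\mu$-regular models and all editors of local rate at most $\delta$.*

Below the threshold, every token outside a short final segment is attributed correctly. This includes tokens at which the model had no choice.

For example, suppose each next-token distribution is uniform on $k$ tokens. Given $T$, the total probability of any $r$ tokens is at most the chance that the random support meets them. Gumbel–max attains this bound for all $r$ at once. By Schur concavity of entropy, $C$ equals $\log V$ minus the entropy of the least element of a random $k$-subset of $[V]$. This tends to $\log k-1+1/k$ as $V\to\infty$. For $k=4$ and $V=10^5$, we get $C\approx0.636$, and (4) holds at a 4% edit rate.

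### 3.3 Light editing with a large vocabulary

When (4) fails, the gap is positive but can still be very small. In the next result, the profiles are padded with zeros as $V$ grows, and $C$ is evaluated at the current $V$. The limit in $n$ is taken first.

**Theorem 3 (Exponential law).** *Fix $0<\alpha<1$ and a nondegenerate $\mu$ whose profiles have at most $k$ nonzero entries. Let $\delta\to0$ and $V\to\infty$ with $\delta\log V\ge C$. Then*

$$
\gamma^*(\mu,\delta,\alpha)=(1+o(1))\,e^{1-C/\delta}.
$$

*A gap of $(1+o(1))e^{1-C/\delta}$ is also attained against all editors of local rate at most $\delta$.*

To see where the formula comes from, hash each token to one of $q$ classes. Recovering the original classes costs about $h(\delta)+\delta\log q$ per token, and an edit escapes notice with probability $1/q$. Spending the budget $C$ in this way gives $\delta/q\approx e^{1-C/\delta}$. The theorem shows that no unbiased autoregressive watermark improves even the leading constant.

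## 4 The Role of the Seeding Context

A *token sampler* is a random element $T$ and a kernel $\kappa(x\mid t,p)$ with $\mathbb E\kappa(x\mid T,p)=p_x$ for every distribution $p$. Its *context-$m$ watermark* stores an independent copy $T(i,c)$ of $T$ for each position $i$ and each context $c$ of $\min(m,i-1)$ tokens. At step $i$, it samples using the copy indexed by the preceding tokens. This is the usual context-seeded watermark, with the position added to the seed so that it is exactly unbiased.

### 4.1 Long contexts

An edit destroys the seeds of the next $m$ tokens, so long contexts are usually considered fragile. The same sensitivity allows those $m$ tokens to test a guess about the original text.

Fix a score $f\ge0$ with $\mathbb Ef(T,x)\le1$ for every $x$, and fix $\beta\in(0,1)$. For each $j$, let $\pi_j$ be a working distribution on strings $z=(z_j,\ldots,z_{j+m})$, computed from the document without the stored copies of $T$.

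The decoder proceeds through $j=1,\ldots,n-m$. Having output $\hat X^{j-1}$, it computes

$$
\Lambda_j(z)=\prod_{i=j+1}^{j+m}f\big(T(i,c_i),z_i\big),
$$

where $c_i$ is the context of position $i$ in the concatenation of $\hat X^{j-1}$ and $z$. If some $z$ satisfies

$$
\pi_j(z)\Lambda_j(z)\ge n/\beta, \tag{5}
$$

the decoder outputs $\hat X_j=z_j$ for the first such $z$. Otherwise it stops.

**Proposition 1 (Decoding with a long context).** *For every model, editor, and choice of working distributions, both of the following hold with probability at least $1-\beta$. Every output satisfies $\hat X_j=X_j$. The decoder does not stop before the first $j$ at which the true string $X_j^{j+m}$ fails (5).*

Proposition 1 supplies the procedures in Theorems 2 and 3. Its proof does not use the length or alignment of the document. The recovered tokens therefore remain trustworthy when the editor also inserts, deletes, or moves text.

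### 4.2 Short contexts

**Proposition 2 (Cost of a fixed context).** *Let $0<\alpha<1/2$ and $0<\delta<1/2$, and fix $m\ge0$ and a token sampler. If valid procedures based on its context-$m$ watermark attain $\gamma$, then*

$$
\gamma\ge\frac{\delta}{m+1}\Big(\frac14e^{-2(m+1)C}-\frac1V\Big).
$$

In the setting of Theorem 3, $C\le\log k$, so this bound is of order $\delta$. No improvement to the verifier alone can then bring a fixed-context watermark to the optimal gap.

## 5 Conclusion

We determined the optimal gap of simultaneous lower confidence bounds for unbiased autoregressive watermarks, regular models, and random substitutions. The gap is zero up to an explicit edit rate. For light editing under top-$k$ sampling with a large vocabulary, it is exponentially small in the reciprocal of the edit rate. In these settings, large shortfalls are not an inherent cost of letting the reader choose any set.

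The results are asymptotic in the length of the draft, and our verifiers use exhaustive search. They do not yet give a practical replacement for SACT. We have not determined the optimal gap under insertions and deletions, under key reuse, or for generators that look ahead.

## Appendix A: Proofs

We first record some basic facts and prove the two halves of Theorem 1. We then prove Proposition 1, use it for Theorems 2 and 3, and finish with Proposition 2.

### A.1 Preliminaries

Write $pW$ for the output law of $W$ when its input has law $p$. Since $X$ and $Y$ are uniform and $Y$ depends on the design only through $X$,

$$
\begin{aligned}
I(T;X)&=\log V-\mathbb EH(A),\\
I(T,U;X\mid Y)&=I(T,U;X)-I(T,U;Y)=\mathbb EH(BW)-\mathbb EH(B).
\end{aligned} \tag{A.1}
$$

The constraint in (3) is therefore equivalent to $I(U;X\mid T)\le I(T,U;Y)$.

**Lemma 1 (Limits and finite designs).**

*(a) Let $(A_n,B_n,\Theta_n,X_n)$ be random elements such that $X_n$ has conditional law $A_n$ given $A_n$ and conditional law $B_n$ given $(A_n,B_n)$. Suppose that*

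$$
\|\mathcal L(\Theta_n,X_n)-\mathcal L(\Theta,X)\|_{\mathrm{TV}}\to0,\qquad
\|\mathcal L(A_n,\Theta_n)-\mathcal L(A_n)\otimes\nu\|_{\mathrm{TV}}\to0.
$$

*Then a subsequence of $(A_n,B_n)$ converges in law to the pair $(A,B)$ of some design. In particular, the extrema in (3) are attained.*

*(b) If $C>0$ and $0<\delta<1/2$, then for each $\varepsilon>0$ there is a design with finite-valued $T$ and $U$ such that $I(U;X\mid T)<I(T,U;Y)$ and $\mathbb E\rho(B)<\Gamma+\varepsilon$.*

*Proof.* (a) The quadruples lie in a compact space, so a subsequence converges in law to some $(A,B,\Theta,X)$. In the limit, $(\Theta,X)$ has the required law and $A$ is independent of $\Theta$. For continuous $g$, the identities

$$
\mathbb E[g(A)(\mathbf 1\{X=x\}-A_x)]=0,\qquad
\mathbb E[g(A,B)(\mathbf 1\{X=x\}-B_x)]=0
$$

pass to the limit. Hence $(T,U)=(A,B)$ is a design whose conditional laws are $A$ and $B$. Attainment follows from (A.1) and the continuity of $H$ and $\rho$.

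(b) Take a design with $I(T;X)=C$ and $U$ constant. The matrix $W$ is invertible, so $I(T;Y)>0$ and the constraint is strict. Use this design with a small probability and a minimizer of (3) otherwise, including the independent coin in $T$. By (A.1), the mixture satisfies the constraint strictly. Its error is below $\Gamma+\varepsilon$ if the probability is small enough.

Now take a fine finite partition of the simplex. Replace $T$ by the cell containing $A$ and $U$ by the cell containing $B$. The new conditional laws are averages of the old ones within a cell, so they are uniformly close to the old ones. Uniform continuity preserves both strict inequalities. ∎

We use three further facts.

*Designs give samplers.* Set $\kappa(x\mid t,p)=\Pr(X=x\mid T=t,\Theta=p)$. Independence of $T$ and $\Theta$ gives $\mathbb E\kappa(\cdot\mid T,p)=p$ for $\nu$-almost every $p$. On the exceptional set, redefine $\kappa(\cdot\mid t,p)=p$. The result is a token sampler.

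*Averaging.* An unbiased watermark preserves the law of $(\omega,X^n)$ and hence preserves (2). Suppose uniformly bounded variables $\xi_j$, determined at step $j$, have conditional mean $\psi(P_j^\downarrow)$ given the prompt and the earlier steps. Then

$$
\max_{t\le n}\Big|\sum_{j\le t}\xi_j-t\int\psi\,d\mu\Big|=o_P(n). \tag{A.2}
$$

Indeed, the martingale part has variance $O(n)$, and (2) controls the conditional means at the points of any fixed grid. Boundedness controls the sums between grid points.

*One-set bounds.* Let $\hat d(R)=(|R\cap S|-u)_+$ with $u\ge0$. Coverage holds for all $R$ whenever $u\ge|S\cap\mathcal N|$. In every case,

$$
G\le\big|[n]\setminus(S\cup\mathcal N)\big|+u. \tag{A.3}
$$

### A.2 Proof of Theorem 1: the lower bound

Suppose $\gamma$ is attained. Let the prompt consist of independent draws $\Theta_1,\ldots,\Theta_n$ from $\nu$, and set $P_j=\Theta_j$. This model is $\mu$-regular. Define

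$$
Z_j=(\Theta_j,X_j),\qquad T_j=(K,Z^{j-1}),\qquad U_j=Y_{j+1}^n.
$$

Because the watermark is unbiased, the $Z_j$ are independent copies of $(\Theta,X)$. Because it is autoregressive, $\Theta_j$ is independent of $T_j$.

*Step 1: Condition on success.* Let $E_n$ be the event that all bounds cover and $G\le\gamma n$. Its probability is at least $1-\alpha-o(1)$. Let $Q$ be the law of $(K,Z^n,Y^n)$ given $E_n$. For large $n$, the Kullback–Leibler divergence $D$ of $Q$ from the original law is at most $c=\log\{2/(1-\alpha)\}$.

For the rest of this proof, all expectations and informations are under $Q$. Three applications of the chain rule give

$$
\sum_j\mathbb ED(Q_{\Theta_j\mid T_j}\,\|\,\nu)\le c,\qquad
\sum_jD\big(Q_{Z_j}\,\|\,\mathcal L(\Theta,X)\big)\le c, \tag{A.4}
$$

$$
\sum_j\mathbb ED\big(Q_{Y_j\mid K,Z^n,U_j}\,\|\,W(\cdot\mid X_j)\big)\le c. \tag{A.5}
$$

*Step 2: Derive two information inequalities.* Put $a_{ij}=I(Z_i;Y_j\mid K,Z^{i-1},Y_{j+1}^n)$, which is at most $\log V$. Summing over $i<j$ in the two possible orders gives

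$$
\begin{aligned}
\sum_iI(Z_i;U_i\mid T_i)&=\sum_jI(Z^{j-1};Y_j\mid K,U_j)\\
&\le\sum_j\{\log V-H(Y_j\mid T_j,U_j)\}.
\end{aligned} \tag{A.6}
$$

Summing over $i>j$ in the two orders gives

$$
\sum_iI(Z_i;Y^{i-1}\mid T_i,U_i,Y_i)=\sum_jI(Z_{j+1}^n;Y_j\mid K,Z^j,U_j)\le c. \tag{A.7}
$$

For the last inequality, note that $W(\cdot\mid X_j)$ is a function of $Z^j$. The $j$th mutual information is therefore at most the $j$th term of (A.5).

*Step 3: Convert the gap into a Bayes error.* Let $p_j=Q(X_j\ne Y_j\mid K,Y^n,Z^{j-1})$. Draw $(K,Y^n)$ from $Q$. We construct two sequences $Z^n$ and $Z'^n$, one coordinate at a time, each with conditional law $Q(\cdot\mid K,Y^n)$.

At step $j$, the two histories determine probabilities $p_j$ and $p'_j$. Draw a fresh uniform variable $\zeta$ on $[0,1]$. Declare position $j$ edited in the first copy if $\zeta<p_j$, and in the second if $\zeta>1-p'_j$. Complete $Z_j$ and $Z'_j$ from their respective conditional laws. The two declarations differ with probability

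$$
\min(p_j+p'_j,\ 2-p_j-p'_j)\ge\min(p_j,1-p_j)+\min(p'_j,1-p'_j).
$$

Both copies lie in $E_n$ almost surely, and they share the same bounds $\hat d$. Take $R=\mathcal N'\setminus\mathcal N$. Coverage in the second copy gives $\hat d(R)\le0$. In the first copy $d(R)=|R|$, so $|R|\le\gamma n$. By symmetry, $|\mathcal N\triangle\mathcal N'|\le2\gamma n$. Taking expectations gives

$$
\sum_j\mathbb E\min(p_j,1-p_j)\le\gamma n.
$$

Let $\bar p_j=Q(X_j\ne Y_j\mid T_j,U_j,Y_j)$. By (A.7) and Pinsker's inequality, $\sum_j\mathbb E|p_j-\bar p_j|\le\sqrt{nc/2}$. Hence

$$
\frac1n\sum_j\mathbb E\min(\bar p_j,1-\bar p_j)\le\gamma+o(1). \tag{A.8}
$$

*Step 4: Pass to a design.* Let $A_j$ and $B_j$ be the conditional laws of $X_j$ given $T_j$ and given $(T_j,U_j)$. Let $J$ be an independent uniform index in $[n]$.

By (A.5), convexity of divergence, and Pinsker's inequality, the conditional law of $(X_J,Y_J)$ given $(J,T_J,U_J)$ is within expected total variation $\sqrt{c/(2n)}$ of $B_J(x)W(y\mid x)$. Entropy and Bayes error are uniformly continuous functions of a law on $[V]^2$. Also,

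$$
\mathbb EH(A_j)-\mathbb EH(B_j)=I(X_j;U_j\mid T_j)\le I(Z_j;U_j\mid T_j).
$$

Thus (A.6) and (A.8) give

$$
\mathbb EH(A_J)-\mathbb EH(B_J)\le\log V-\mathbb EH(B_JW)+o(1),\qquad
\mathbb E\rho(B_J)\le\gamma+o(1).
$$

By (A.4) and Pinsker's inequality, Lemma 1(a) applies to $(A_J,B_J,\Theta_J,X_J)$. By (A.1), the limiting design satisfies the constraint in (3), and its error is at most $\gamma$. Therefore $\Gamma\le\gamma$. ∎

### A.3 Proof of Theorem 1: the upper bound

Fix $\varepsilon>0$ and a design from Lemma 1(b), with sampler $\kappa$. Choose $r$ and $r'$ with

$$
I(U;X\mid T)<r<r'<I(T,U;Y).
$$

Strictness of the constraint implies $I(T;X)>0$, and hence $I(T;Y)>0$. Choose positive integers $L_0$ and $L$ with $L_0I(T;Y)>r'$ and $L_0/(L+L_0)<\varepsilon$. Split $[n]$ into $L$ blocks of length $m=\lfloor n/(L+L_0)\rfloor$ and a final block, numbered $L+1$, containing the remaining positions.

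*Step 1: Construct the watermark.* Let $s=\lceil\sqrt m\,\rceil$. A *label* is an element of $\mathcal M=[\lceil e^{mr}\rceil]\times[V]^s$, so $|\mathcal M|=e^{mr+o(m)}$. Apart from sampling randomness, the key has three independent parts.

- For each position, it contains an independent uniform permutation of the vocabulary. Generator and verifier both rename the tokens at that position by this permutation, and we work with the renamed tokens. Renaming changes neither $\mathcal N$ nor $W$.
- For each block $i\le L$, it contains $s$ audit positions, drawn independently and uniformly from that block.
- For each block $i$ and label $M$, it contains an independent *entry*. The entry has a string $\mathbf T(i,M)$ of independent copies of $T$, one per position in the block. For $i\le L$, it also has strings $\mathbf U(i,M,\ell)$ for $\ell\le\lceil e^{mr}\rceil$. Given $\mathbf T(i,M)$, all their coordinates are drawn independently from the law of $U$ given $T$.

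Fix a label $M_0$. Block $i$ is sampled with $\kappa$ using the coordinates of $\mathbf T(i,M_{i-1})$. After block $i\le L$, consider the empirical law of the coordinates of $\mathbf T(i,M_{i-1})$, $\mathbf U(i,M_{i-1},\ell)$, and the generated block. Let $\ell_i$ be the first index $\ell$ that minimizes its $\ell_1$ distance from $\mathcal L(T,U,X)$. The next label $M_i$ consists of $\ell_i$ and the tokens at the audit positions of block $i$.

The entry used in each block is independent of everything that precedes that block. The watermark is therefore autoregressive and exactly unbiased.

*Step 2: Construct the verifier.* The verifier works backwards. In the final block, a label $M$ *passes* if

$$
\prod_jV\Pr\{Y=y_j\mid T=\mathbf T_j(L+1,M)\}\ge e^{mr'},
$$

where $y_j$ is the observed token and the probabilities are those of the design. If exactly one label passes, call it $\hat M_L$.

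For $i=L,\ldots,2$, read $\hat\ell_i$ from $\hat M_i$. A label $M$ passes in block $i$ if

$$
\prod_jV\Pr\{Y=y_j\mid T=\mathbf T_j(i,M),\ U=\mathbf U_j(i,M,\hat\ell_i)\}\ge e^{mr'}.
$$

If exactly one label passes, call it $\hat M_{i-1}$. If any stage lacks a unique passing label, report zero for every $R$. Also report zero for the finitely many $n$ with $m=0$ or $L|\mathcal M|e^{-mr'}>\alpha/2$.

Otherwise the labels supply values of $(T,U)$ at every position in the first $L$ blocks. Let $S$ be the set of these positions at which the design's Bayes rule decides that $Y=X$. Count the audit draws that lie in $S$ and whose recorded token differs from the document, and let $\hat F$ be $m/s$ times this count. Report the one-set bound with

$$
u=\hat F+\tau,\qquad \tau=m\sqrt{L\log(2/\alpha)/(2s)}=o(n).
$$

*Step 3: Prove coverage for every model and editor.* Call the collection consisting of the prompt, the permutations, the entries actually used, $X^n$, and $Y^n$ the *trajectory*. It determines each $\ell_i$.

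The audit positions affect only which of several identically distributed fresh entries is used next. The law of the trajectory is thus the same for every choice of audit positions, so the two are independent. Given both, the true labels are determined, and the unused entries retain their original laws.

For a wrong label and the true index $\ell_i$, each product in Step 2 therefore has conditional mean one. This uses only that $Y$ is uniform under the design. By Markov's inequality, the probability that any such product reaches $e^{mr'}$ is at most

$$
L|\mathcal M|e^{-mr'}\le\alpha/2. \tag{A.9}
$$

Off this event, backward induction shows that every decoded label is correct.

Let $S^*$ be the set that the true labels would give, and let $\hat F^*$ be the corresponding audit estimate. The trajectory determines $S^*\cap\mathcal N$. Given the trajectory, $\hat F^*$ is a sum of $Ls$ independent variables in $[0,m/s]$, with total mean $|S^*\cap\mathcal N|$. Hoeffding's inequality gives

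$$
\Pr\{|S^*\cap\mathcal N|>\hat F^*+\tau\}\le\alpha/2.
$$

Together with (A.9), this proves (1).

*Step 4: Bound the gap.* Assume a $\mu$-regular model and random substitution. Because of the renaming, the conditional law of the pair $(T,X)$ used at step $j$ depends on the past only through $P_j^\downarrow$. Its average over $\mu$ is the design law. By (A.2), the empirical law of these pairs in each block converges to $\mathcal L(T,X)$.

Fix $r_0$ with $I(U;X\mid T)<r_0<r$, and a small $\eta>0$. Condition on a block $(t_j,x_j)$ whose empirical law is within $\eta$ of $\mathcal L(T,X)$. Suppose the $u_j$ were drawn independently from $\Pr(u\mid t_j,x_j)$, defined as $\Pr(u\mid t_j)$ for pairs of probability zero. For small $\eta$ and large $m$, Chebyshev's inequality shows that both of the following hold with probability at least $1/2$:

- the empirical law of $(t_j,u_j,x_j)$ is within $2\eta$ of $\mathcal L(T,U,X)$;
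- $\sum_j\log\{\Pr(u_j\mid t_j,x_j)/\Pr(u_j\mid t_j)\}\le mr_0$.

By a change of measure, each stored string $\mathbf U(i,M_{i-1},\ell)$ has the first property with probability at least $e^{-mr_0}/2$. There are at least $e^{mr}$ conditionally independent strings, so one of them has it with probability tending to one. Since $\eta$ is arbitrary, the empirical law for the selected index $\ell_i$ converges to $\mathcal L(T,U,X)$. Independence of the substitutions extends this convergence to $(T,U,X,Y)$, and to $(T,X,Y)$ in the final block.

All entries of $W$ are positive, so the logarithms of the factors in Step 2 are bounded. For the true labels, the log products divided by $m$ converge to $I(T,U;Y)$ in blocks $2,\ldots,L$, and to $L_0I(T;Y)$ in the final block. Both limits exceed $r'$, and the left side of (A.9) tends to zero. Hence all labels are decoded correctly with probability tending to one.

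Finally, $\hat F^*=|S^*\cap\mathcal N|+o_P(n)$. By (A.3), the gap is at most the number of mistakes of the Bayes rule in the first $L$ blocks, plus the length of the final block, plus $o_P(n)$. Thus $G/n\le\Gamma+2\varepsilon+o_P(1)$. Since $\varepsilon$ is arbitrary, the theorem follows. ∎

### A.4 Proof of Proposition 1

Compute $\Lambda_j$ using the true prefix $X^{j-1}$. Given the prompt, draft, and document, the unused copies $T(i,c)$ are independent and have their original law.

If $z_j\ne X_j$, each of the contexts $c_{j+1},\ldots,c_{j+m}$ contains the wrong token $z_j$. All $m$ factors of $\Lambda_j(z)$ then use distinct unused copies. It follows that

$$
\mathbb E\sum_{z:\,z_j\ne X_j}\pi_j(z)\Lambda_j(z)\le1.
$$

By Markov's inequality and a union bound over $j$, with probability at least $1-\beta$ no such $z$ satisfies (5) for any $j$. On this event, induction shows that the decoder always holds the true prefix and outputs only true tokens. It continues whenever the true string satisfies (5). ∎

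We apply the proposition on an alphabet of size $q\ge2$, with $m=\lfloor\varepsilon n\rfloor$ and $\beta=\alpha/(2n)$. Let $\pi_j$ be the law obtained by applying random substitution at rate $\delta$ to positions $j,\ldots,j+m$ of the document.

Since $\delta<1/2$, the value of $-\log\pi_j$ increases with the number of disagreements. For editors of local rate at most $\delta$, a grid argument therefore gives, uniformly in $j$,

$$
-\log\pi_j(X_j^{j+m})\le m\{h(\delta)+\delta\log(q-1)\}+o_P(n).
$$

Suppose $\log f$ is bounded and has conditional mean $\psi(P_j^\downarrow)$ at step $j$ of generation. By (A.2), the decoder recovers the first $n-m$ symbols with probability tending to one whenever

$$
\int\psi\,d\mu>h(\delta)+\delta\log(q-1). \tag{A.10}
$$

### A.5 Proof of Theorem 2

We have $\rho(p)=0$ exactly when $p$ is a point mass. If $\Gamma=0$, a minimizing design therefore makes $X$ a function of $(T,U)$. Its constraint reads

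$$
h(\delta)+\delta\log(V-1)=H(X\mid Y)\le I(T;X)\le C.
$$

Conversely, if (4) holds, take $I(T;X)=C$ and $U=X$. Theorem 1 now gives the first claim.

For the second claim, fix a design with $I(T;X)=C$, and write $A_t$ for the law of $X$ given $T=t$. For $\eta\in(0,1)$, define

$$
f_\eta(t,x)=(1-\eta)VA_t(x)+\eta.
$$

Then $\eta\le f_\eta\le V$ and $\mathbb Ef_\eta(T,x)=1$ for every $x$. Concavity of the logarithm gives

$$
\mathbb E\log f_\eta(T,X)\ge(1-\eta)C. \tag{A.11}
$$

Add a uniform renaming of the vocabulary to the sampler's randomness, and use the resulting context-$m$ watermark. If (4) is strict and $\eta$ is small, (A.10) holds with $q=V$.

Let $\hat d(R)$ count the positions $j\in R$ at which the decoder outputs $\hat X_j=Y_j$. Proposition 1 gives coverage. When the first $n-m$ tokens are recovered, $\hat d(R)=d(R)$ for all $R\subseteq[n-m]$. ∎

### A.6 Proof of Theorem 3

*Step 1: Watermark hashed tokens.* Let $q$ be an integer with $2\le q\le V$ and

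$$
h(\delta)+\delta\log q<C-\frac{k^2\log(kq)}q. \tag{A.12}
$$

We show that every $\gamma>\delta/q$ is attained against all editors of local rate at most $\delta$.

Take the design and sampler $\kappa$ from Section A.5. Define a token sampler on $[q]$ whose randomness is $(T,\phi)$, where $\phi:[q]\to[V]$ is an independent uniform injection. It pushes a distribution forward by $\phi$, samples with $\kappa$, and returns the preimage. Score a symbol $a\in[q]$ by $f_{1/q}(T,\phi(a))$, which has mean one.

Add independent uniformly random maps $\chi_j:[V]\to[q]$ to the key. At step $j$, sample the class $\chi_j(X_j)$ from its law under $P_j$, using the context-$m$ watermark on $[q]$ seeded by the preceding classes. Then sample $X_j$ from $P_j$ conditioned on that class.

Given the maps, this watermark is unbiased. The maps are therefore independent of $(\omega,X^n,Y^n)$. The proof of Proposition 1 applies conditionally on the maps, with the classes $\chi_j(X_j)$ as the draft and the classes $\chi_j(Y_j)$ as the document.

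Let $g(p)$ be the mean of $\log f_{1/q}(T,X)$ when $\kappa$ is applied to a uniform renaming of the profile $p$. The sampled token lies in a set of at most $k$ tokens that is independent of $T$. Hence its score has mean at most $k$, and $g(p)\le\log k$ by Jensen's inequality.

If $\chi_j$ is injective on the support of $P_j$, then $\phi\circ\chi_j$ renames that support uniformly, and the mean log score is $g(P_j^\downarrow)$. Injectivity fails with probability at most $k^2/(2q)$, and the log score is always at least $-\log q$. Its conditional mean thus satisfies $\psi\ge g-k^2\log(kq)/(2q)$. By (A.11) and $C\le\log k$,

$$
\int\psi\,d\mu\ge\Big(1-\frac1q\Big)C-\frac{k^2\log(kq)}{2q}\ge C-\frac{k^2\log(kq)}q.
$$

So (A.10) holds, and the first $n-m$ classes are recovered with probability tending to one.

*Step 2: Turn the classes into bounds.* Let $S$ contain the positions at which the decoder outputs the class $\chi_j(Y_j)$. Let $F$ count the $j\in\mathcal N$ with $\chi_j(Y_j)=\chi_j(X_j)$. Given the draft and document, $F\sim\mathrm{Binomial}(|\mathcal N|,1/q)$. By Hoeffding's inequality, $F\le|\mathcal N|/q+\tau$ with probability at least $1-\alpha/2$, where $\tau=\sqrt{n\log(2/\alpha)/2}$.

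When all outputs are correct, $|S\cap\mathcal N|\le F$, and so $|\mathcal N|\le n-|S|+F$. Combining these inequalities gives

$$
|S\cap\mathcal N|\le F\le u:=\frac{n-|S|+q\tau}{q-1}.
$$

The one-set bound with this $u$ is therefore valid.

When the first $n-m$ classes are recovered, every unedited position among them lies in $S$, and

$$
n-|S|\le m+|\mathcal N|-F=m+(1-1/q)|\mathcal N|+o_P(n).
$$

By (A.3), $G/n\le2\varepsilon+\delta/q+o_P(1)$. Since $\varepsilon$ is arbitrary, the claim of Step 1 follows. By Theorem 1, $\Gamma\le\delta/q$.

*Step 3: Bound every design.* Let $\Xi$ be any side information about a uniform token $X$, and draw $Y\sim W(\cdot\mid X)$ given $(\Xi,X)$. The Bayes rule decides $Y=X$ when $Y$ lies in some set $\mathcal A(\Xi)$. Put

$$
\epsilon_0=\Pr(X\notin\mathcal A),\qquad \epsilon_1=\Pr(Y\in\mathcal A\mid Y\ne X).
$$

The Bayes error is $(1-\delta)\epsilon_0+\delta\epsilon_1$, and $\mathbb E|\mathcal A|=1-\epsilon_0+(V-1)\epsilon_1$. If $X$ were independent of $\Xi$, the event $X\in\mathcal A$ would have probability $\mathbb E|\mathcal A|/V\le\epsilon_1+1/V$. Data processing for this event gives

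$$
I(\Xi;X)\ge(1-\epsilon_0)\log\frac1{\epsilon_1+1/V}-h(\epsilon_0). \tag{A.13}
$$

Now take $\Xi=(T,U)$ from a minimizer of (3), and let $N=\mathbf 1\{Y\ne X\}$. Then

$$
C\ge I(\Xi;X\mid Y)=I(\Xi;N\mid Y)+I(\Xi;X\mid Y,N).
$$

Since $N$ is independent of $Y$, Fano's inequality bounds the first term below by $h(\delta)-h(\Gamma)$. Given $Y$ and $N=1$, the token $X$ is uniform on $V-1$ values. Also, $N$ is independent of $(\Xi,X)$. The second term is therefore at least

$$
\delta\{\log(V-1)-H(X\mid\Xi)\}\ge\delta\Big\{I(\Xi;X)-\frac1{V-1}\Big\}.
$$

Set $q_*=\exp[\{C-h(\delta)\}/\delta]$. Using (A.13), we obtain

$$
(1-\epsilon_0)\log\frac1{\epsilon_1+1/V}\le\log q_*+\frac{h(\Gamma)}\delta+h(\epsilon_0)+\frac1{V-1}. \tag{A.14}
$$

*Step 4: Match the bounds.* By Section 2.3, $C$ lies between a positive constant and $\log k$, uniformly in $V$. Since $h(\delta)/\delta=\log(1/\delta)+1+O(\delta)$,

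$$
\delta/q_*=(1+O(\delta))\,e^{1-C/\delta}.
$$

Thus $q_*$ grows exponentially in $1/\delta$. The assumption $V\ge e^{C/\delta}$ gives $q_*/V\to0$.

For fixed $\eta\in(0,1)$, the integer $q=\lfloor(1-\eta)q_*\rfloor$ satisfies (A.12) for small $\delta$. Indeed, the left side is at most $C+\delta\log(1-\eta)$, while $k^2\log(kq)/q=o(\delta)$. Since $\eta$ is arbitrary, Step 2 gives $\Gamma\le(1+o(1))\delta/q_*$, together with the claim for editors of local rate at most $\delta$.

In particular, $\Gamma$ and $\epsilon_0\le2\Gamma$ are exponentially small in $1/\delta$. Hence $h(\Gamma)/\delta$, $h(\epsilon_0)$, and $\epsilon_0\log q_*$ all tend to zero. Inequality (A.14) then gives $\epsilon_1+1/V\ge(1-o(1))/q_*$. Since $1/V=o(1/q_*)$,

$$
\Gamma\ge\delta\epsilon_1\ge(1-o(1))\,\delta/q_*.
$$

Theorem 1 completes the proof. ∎

### A.7 Proof of Proposition 2

Use the model of Section A.2, without conditioning on success. Include the sampler's internal randomness in $T$, and put $A_t(x)=\mathbb E\kappa(x\mid t,\Theta)$. The sampler defines a design, so $I(T;X)\le C$.

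The draft is uniform on $[V]^n$. Given $X^n=x^n$, the key has density

$$
\prod_iVA_{T(i,c_i)}(x_i) \tag{A.15}
$$

with respect to its original law, where $c_i$ is the context in $x^n$. The factors involve distinct copies of $T$ and each has mean one. At most $m+1$ of them involve $x_j$. Dropping these gives a law for the key that depends only on the other tokens $x_{-j}$. Comparison with that law yields

$$
I(K,X_{-j};X_j)=I(K;X_j\mid X_{-j})\le(m+1)C.
$$

Let $p_j=\Pr(X_j\ne Y_j\mid K,X_{-j},Y_j)$, and apply (A.13) with $\Xi=(K,X_{-j})$. If $\epsilon_0>1/2$, the Bayes error is at least $\delta/2$. Otherwise $\epsilon_1+1/V\ge e^{-2(m+1)C}/4$. In both cases,

$$
\mathbb E\min(p_j,1-p_j)\ge b:=\delta\Big(\frac14e^{-2(m+1)C}-\frac1V\Big).
$$

Let $\mathcal J$ be the set of multiples of $m+1$ in $[n]$. Each factor in (A.15) involves at most one token indexed by $\mathcal J$. These tokens are therefore independent given the key, the document, and all other draft tokens. Their conditional edit probabilities are the $p_j$.

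Draw two copies of these tokens, independently across $j$, so that their edit indicators differ with probability $2\min(p_j,1-p_j)$. The two copies share all remaining variables, and each has the original joint law.

The value $p_j$ depends only on $Y_j$, the draft tokens within distance $m$ of $j$, and the stored copies of $T$ at positions $j,\ldots,j+m$. By (A.15), $p_i$ and $p_j$ are independent when $|i-j|>2m$. Chebyshev's inequality now gives

$$
|\mathcal N\triangle\mathcal N'|\ge\frac{2bn}{m+1}-o_P(n).
$$

With probability at least $1-2\alpha-o(1)$, both copies have coverage and gap at most $\gamma n$. As in Step 3 of Section A.2, this forces $|\mathcal N\triangle\mathcal N'|\le2\gamma n$. Since $\alpha<1/2$, we conclude that $\gamma\ge b/(m+1)$. ∎
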